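# A Minimax Perspective on Unbiased Synthetic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottmer, Imbens, Spiess and Warnick (2024) make the Synthetic Control (SC) estimator unbiased under random assignment by requiring each unit to serve as a control as often as it is treated. We ask for which outcome models the resulting estimator is optimal. The answer is convex functions of the pre-treatment outcomes and differences of such functions, a family that includes all smooth models. On every panel, the estimator's worst-case mean absolute error over these models is within a factor $8\sqrt2$ of that of the best estimator, even if biased and nonlinear estimators are allowed. The factor does not depend on the number of units, the number of periods, or the data, and no tuning is needed. Up to universal constants, the estimator's pre-treatment root-mean-squared error *is* the minimax risk per unit of slope. Standard and penalized SC have no such guarantee, whatever the penalty. We also find the cost of unbiasedness in worst-case pre-treatment fit. In a linear factor model it is the cost of one additional factor, apart from a sharp term $(\log N)^{1/4}$ with four factors.

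## 1. INTRODUCTION

The Synthetic Control (SC) method of Abadie and Gardeazabal (2003) and Abadie et al. (2010) imputes a missing outcome by a weighted average of control units that reproduces the treated unit's past. Good pre-treatment fit is usually offered as evidence that the imputation is accurate. That inference relies on linearity. With nonlinear outcomes, an average of dissimilar units can fit the past perfectly and miss the future.

Bottmer et al. (2024), henceforth BISW, address what looks like a different problem. They show that SC is biased when the treated unit is drawn at random, and they remove the bias by restricting the column sums of the weight matrix. This gives their Unbiased Synthetic Control (USC) estimator and, with an intercept, their Modified Unbiased Synthetic Control (MUSC) estimator. The restriction involves no outcome model and no distances between units. In this article we ask whether there is nevertheless an outcome model for which these estimators are the right ones, and what their pre-treatment fit measures.

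Our first contribution answers both questions. Fix any pre-treatment panel, and let $F$ be the pre-treatment root-mean-squared error (RMSE) of the unbiased weights, pooled over units. Suppose that the control outcome in the treated period is a convex function of the past, or a difference of two convex functions, with root-mean-square slope at most $A$. Allow also an arbitrary disturbance with mean absolute value at most $\sigma$. In terms of mean absolute error we prove that

$$
\frac{AF}{4\sqrt2}+\sigma\ \le\ \text{minimax risk}\ \le\ \text{worst-case risk of (M)USC}\ \le\ 2AF+2\sigma .
$$

The upper bound is a short consequence of unbiasedness. The substance is the lower bound: any lack of fit left by the unbiased weights reflects uncertainty that no estimator can remove. The corresponding ratio for standard SC is unbounded with six units. For the penalized SC estimator of Abadie and L'Hour (2021) it can be at least $\sqrt N/32$ with $N$ units, even when the penalty is chosen with hindsight.

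Our second contribution is the sharp worst-case size of $F$, reported in Table 1. No distribution is assumed for the factor loadings. With $d\ge5$ linear factors, the unbiased weights fit as well as SC weights do with $d+1$ factors. With $d\neq4$ smooth nonlinear factors, unbiasedness costs nothing in the rate.

**Table 1: Order of the Worst-Case Pre-Treatment RMSE**

| | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $d$ linear factors, SC | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-2/(d-1)}$ |
| $d$ linear factors, unbiased SC | $N^{-1/2}$ | $N^{-1/2}(\log N)^{1/4}$ | $N^{-2/d}$ |
| $d$ smooth factors, either estimator | $N^{-1/2}$ | not determined | $N^{-2/d}$ |

The closest work in the SC literature controls interpolation error by adding a device for that purpose. Abadie and L'Hour (2021) penalize distant controls, Kellogg et al. (2021) average SC with matching, and Che et al. (2024) impose calipers. Ben-Michael et al. (2021) bound the error under Lipschitz departures from linearity by a fit term plus a distance term. Our bound needs no distance term, and it is matched from below on every panel. Among optimality results, BISW and Chen (2023) compare SC with fixed weighted averages under random treatment timing. Armstrong and Kolesár (2021) obtain finite-sample optimal estimators under smoothness restrictions, conditional on the assignment. Section 3.7 explains why conditioning leads to a different answer. Hull (2026) and Sudijono et al. (2026) develop design-based minimax theory for average effects in experiments.

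We also use ideas from other fields. Siahkamari et al. (2020) study regression on differences of convex functions with bounded slopes. The USC objective is the barycentric transport cost of Gozlan et al. (2017) and Gozlan and Juillet (2020), taken from an empirical distribution to itself with the diagonal forbidden. The link between such costs and convex functions is theirs and goes back to Strassen (1965). Lower bounds from hypercubes of outcomes are standard (Assouad, 1983), as is leave-one-out prediction on a fixed set of points (Haussler et al., 1994). The main new tool is Lemma 3, which turns any balanced network with enough flow through each unit into feasible USC weights.

## 2. SETUP

There are $N\ge2$ units and $T\ge2$ periods, with fixed potential outcomes $Y_{it}(0)$ and $Y_{it}(1)$. A single unit $J$ is treated, in period $T$ only. Define

$$
x_i=\frac{(Y_{i1}(0)-c_i,\ldots,Y_{i,T-1}(0)-c_i)}{\sqrt{T-1}},\qquad y_i=Y_{iT}(0)-c_i .
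$$

For estimators without an intercept, $c_i=0$. For estimators with an intercept, $c_i$ is the pre-treatment mean of unit $i$. All results hold under either convention. We call $x_i$ the *path* of unit $i$ and write $\bar x$ for the average path.

We write $|\cdot|$ for the Euclidean norm. For an array $v=(v_1,\ldots,v_N)$ of numbers or vectors and an $N\times N$ matrix $M$, we set

$$
\|v\|_p=\Big(\frac1N\sum_i|v_i|^p\Big)^{1/p},\qquad (Mv)_i=\sum_jM_{ij}v_j .
$$

### 2.1 Estimand and Risk

The estimand is the effect on the treated unit, $\tau=Y_{JT}(1)-Y_{JT}(0)$. An estimator is any function of $J$ and the observed outcomes, possibly randomized. Holding the pre-treatment panel fixed, define for a set $\mathcal Y\subset\mathbb R^N$

$$
R(\hat\tau,\mathcal Y)=\sup\ \mathbb E|\hat\tau-\tau|,\qquad R^*(\mathcal Y)=\inf_{\hat\tau}R(\hat\tau,\mathcal Y).
$$

The supremum is over $y\in\mathcal Y$ and over all treated potential outcomes. The estimators in the infimum may depend on $\mathcal Y$.

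### 2.2 Assumptions

**Assumption 1 (Random Assignment).** *$J$ is uniformly distributed on $\{1,\ldots,N\}$.*

We place no restriction on the paths. To describe the outcome models, define the *slope* of $f\in\mathbb R^N$ as

$$
s(f)=\min\big\{\|g\|_2:\ f_j\ge f_i+\langle g_i,x_j-x_i\rangle\ \text{ for all } i,j\big\},
$$

with $s(f)=\infty$ if there is no such $g$. The slope is finite exactly when the $f_i$ are the values of a convex function at the $x_i$. It is then the smallest possible root-mean-square size of the subgradients. For $A,\sigma\ge0$ let

$$
\begin{aligned}
\mathcal C(A,\sigma)&=\{f+e:\ s(f)\le A,\ \|e\|_1\le\sigma\},\\
\mathcal D(A,\sigma)&=\{f-h+e:\ s(f)+s(h)\le A,\ \|e\|_1\le\sigma\}.
\end{aligned}
$$

The disturbance $e$ may be related to the paths in any way.

If $y_i=\beta_0+\langle\beta,x_i\rangle+e_i$, then $y\in\mathcal C(|\beta|,\|e\|_1)$. This covers autoregressions, and linear factor models whose last factor lies in the span of the earlier ones. If $y_i=\varphi(x_i)+e_i$ and $\nabla\varphi$ is $\kappa$-Lipschitz, then adding and subtracting $\kappa|x_i-\bar x|^2/2$ shows that $y\in\mathcal D(A,\|e\|_1)$ with $A=\|\nabla\varphi(x)\|_2+2\kappa\|x-\bar x\|_2$. The models also allow kinks, such as those created by censoring.

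### 2.3 Estimators

Let $\mathcal M^{\rm SC}$ be the set of $N\times N$ matrices with unit diagonal, nonpositive off-diagonal entries, and zero row sums. Each $M\in\mathcal M^{\rm SC}$ defines the estimator $\hat\tau=\sum_jM_{Jj}(Y_{jT}-c_j)$, where $Y_{jT}$ is the observed outcome. Its error is

$$
\hat\tau-\tau=(My)_J .
$$

Under Assumption 1 its mean absolute error is $\|My\|_1$. Its pooled pre-treatment RMSE is $\|Mx\|_2$.

Call a matrix *balanced* if its off-diagonal entries are nonpositive and all its row and column sums are zero. Let $\mathcal M^{\rm U}$ be the set of balanced matrices with unit diagonal. Equivalently, $M\in\mathcal M^{\rm U}$ if $W=I-M$ is doubly stochastic with zero diagonal. Define

$$
F^{\rm SC}=\min_{M\in\mathcal M^{\rm SC}}\|Mx\|_2,\qquad F=\min_{M\in\mathcal M^{\rm U}}\|Mx\|_2 .
$$

We write $\hat\tau^{\rm U}$ for the estimator given by any solution of the second problem. It is the USC estimator of BISW when $c_i=0$. When $c_i$ is the pre-treatment mean it is their MUSC estimator, because minimizing over an intercept amounts to demeaning. Our results hold for every solution, provided that the choice among solutions does not depend on $J$.

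## 3. PROPERTIES

Section 3.1 gives an example, and Section 3.2 bounds the error of balanced weights by their fit. Section 3.3 states the main result, and Section 3.4 explains its proof in terms of networks. Section 3.5 treats factor models and Section 3.6 confidence intervals. Section 3.7 shows where the design and the loss function matter. Proofs not given in the text are in the Appendix.

### 3.1 A Motivating Example

Take six units with paths $\{-1,0,1\}\times\{0,\varepsilon\}$, where $\varepsilon>0$ is small. Let $y_i$ be the absolute value of the first coordinate of $x_i$.

SC fits the unit at $(0,0)$ perfectly, and the only way to do so is to average the units at $(-1,0)$ and $(1,0)$. It therefore imputes $1$ when the truth is $0$. The same happens at $(0,\varepsilon)$. The mean absolute error of SC is at least $1/3$, although $F^{\rm SC}\le\varepsilon$.

Pairing the units that share a first coordinate gives balanced weights, so $F\le\varepsilon$ as well. The next lemma shows that the mean absolute error of $\hat\tau^{\rm U}$ is at most $2\varepsilon$. For a convex outcome all interpolation errors have the same sign. They cannot cancel, so an estimator that fits well and has mean error zero cannot make large ones on average.

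### 3.2 Fit and Interpolation Error

**Lemma 1.** *Let $M$ be balanced. If $s(f)<\infty$, then*

$$
\|Mf\|_1\le2\,s(f)\,\|Mx\|_2. \tag{3.1}
$$

*Moreover,*

$$
\frac1N\sum_{i\ne j}|M_{ij}|\,|x_i-x_j|^2=\frac2N\sum_i\langle x_i-\bar x,(Mx)_i\rangle\le2\|x-\bar x\|_2\,\|Mx\|_2. \tag{3.2}
$$

The left side of (3.2) is the penalty of Abadie and L'Hour (2021), averaged over units. Under balance it is controlled by the fit, so well-fitting unbiased weights must favor nearby controls. In particular, $F=0$ if and only if every unit shares its path with another unit.

### 3.3 The Minimax Risk

**Proposition 1.** *Suppose Assumption 1 holds. For every pre-treatment panel and all $A,\sigma\ge0$,*

$$
\frac{AF}{4\sqrt2}+\sigma\ \le\ R^*(\mathcal C(A,\sigma))\ \le\ R^*(\mathcal D(A,\sigma))\ \le\ R(\hat\tau^{\rm U},\mathcal D(A,\sigma))\ \le\ 2AF+2\sigma .
$$

*Hence $\hat\tau^{\rm U}$ is within a factor $8\sqrt2$ of minimax over all of these classes simultaneously.*

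The estimator uses neither $A$ nor $\sigma$. Knowing them improves the worst-case risk by at most a constant factor. The same is true of knowing that the outcome is convex, and of giving up linearity or unbiasedness. We do not claim that $8\sqrt2$ is the best constant.

The proposition also gives a use for $F$. It can be computed before treatment is assigned, and it measures how accurately any method could estimate $\tau$ from the given panel under these models. By Section 3.1, the SC fit does not even bound the error of SC itself.

### 3.4 A Network Interpretation of the Lower Bound

BISW view weights as flows between units. A balanced matrix $L$ is a network in which inflow equals outflow at every unit, and $L_{ii}$ is the flow through unit $i$. Feasible weights send *exactly* one unit of flow through each unit. Consider the relaxation that asks for *at least* one:

$$
G=\min\{\|Lx\|_2:\ L\text{ balanced},\ L_{ii}\ge1\text{ for all }i\}.
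$$

The dual of this problem has a statistical meaning. Call $(f,g,m)$ a *margin system* if $m_i\ge0$ for all $i$ and

$$
f_j\ \ge\ f_i+m_i+\langle g_i,x_j-x_i\rangle\qquad\text{for all }i\ne j. \tag{3.3}
$$

In a margin system, any subset of the values $f_i$ can be raised by their margins $m_i$ without destroying convexity or changing the subgradients. The control units therefore cannot reveal whether the treated unit's value was raised.

**Lemma 2.** *The minimum defining $G$ is attained. Every margin system satisfies $\|m\|_1\le G\|g\|_2$. Some margin system has $\|g\|_2\le1$ and $\|m\|_1=G$.*

Lemma 2 bounds the minimax risk from below in terms of $G$. The same duality applied to $F$ does not give such a bound, because equality constraints produce margins of both signs. We therefore need to compare $F$ with $G$. The relaxed solution may route a great deal of flow through a few units. Rescaling its rows would destroy balance, and bypassing the busy units may send flow from a unit back to itself. The next lemma avoids both problems.

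**Lemma 3.** *Let $L$ be balanced with $L_{ii}\ge2$ for all $i$. There are a matrix $M\in\mathcal M^{\rm U}$ and a diagonal matrix $D$ with entries in $[0,1]$ such that*

$$
M=L(I+DL)^{-1}=(I-MD)L .
$$

*This $M$ satisfies $\|Mx\|_2\le\sqrt2\,\|Lx\|_2$ for every array $x$. Consequently $G\le F\le2\sqrt2\,G$.*

For symmetric $L$ the construction has an electrical description. Regard $L$ as a network of conductances, and attach a new terminal to each unit $i$ through a resistance $D_{ii}$. Then $M$ is the network seen from the new terminals. The lemma says that the resistances can be chosen so that every terminal has total conductance exactly one. We find them by maximizing a log-determinant, much as leverages are equalized in optimal design (Kiefer and Wolfowitz, 1960).

### 3.5 The Cost of Unbiasedness in Factor Models

BISW report that their modifications barely change the fit in the California smoking data. We now determine how much the column restriction can cost.

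Say that the paths follow a *linear $d$-factor model* if they lie in a ball of radius one in an affine subspace of dimension $d$. Say that they follow a *smooth $d$-factor model* if $x_i=\Phi(u_i)$, where the $u_i$ lie in the unit ball of $\mathbb R^d$ and the derivative of $\Phi$ satisfies, on that ball,

$$
\|\Phi'(u)\|_{\rm op}\le1,\qquad\|\Phi'(u)-\Phi'(v)\|_{\rm op}\le|u-v| .
$$

The linear model is a special case of the smooth one. Let $\rho_d(N)=N^{-1/2}$ for $0\le d\le4$ and $\rho_d(N)=N^{-2/d}$ for $d\ge4$.

**Proposition 2.** *Fix $d\ge1$. The suprema below are over all $T$ and all panels of $N$ units in the model, and $\asymp$ hides constants that depend only on $d$.*

*(i) In the linear model, $\sup F^{\rm SC}\asymp\rho_{d-1}(N)$.*

*(ii) In the linear model, $\sup F\asymp\rho_d(N)$ if $d\ne4$, and $\sup F\asymp N^{-1/2}(\log N)^{1/4}$ if $d=4$.*

*(iii) In the smooth model with $d\ne4$, $\sup F\asymp\sup F^{\rm SC}\asymp\rho_d(N)$.*

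The shift by one dimension has a simple source. SC fails to fit only the vertices of the convex hull of the paths, and these lie on a surface of dimension $d-1$. Balanced weights are also constrained in the interior, as (3.2) shows.

Adding a perturbation $\eta$ to the paths changes $F$ by at most $2\|\eta\|_2$, so the upper bounds on $F$ extend to approximate factor models. Together, Propositions 1 and 2 give a mean absolute error of at most $C_dAN^{-2/d}+2\sigma$ with $d\ge5$ smooth factors, for any loadings. The estimator does not need to know $d$.

### 3.6 Randomization-Based Confidence Intervals

The fit also controls the length of the exact confidence interval of BISW. Let $\epsilon=My$ for the unbiased weights $M$, and suppose that $k=N\alpha/2$ is a positive integer, where $\alpha<1$. Their interval at level $1-\alpha$ runs from the $k$th smallest to the $k$th largest of the observable quantities

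$$
\hat\beta_j=\tau+\frac{\epsilon_J-\epsilon_j}{1-M_{jJ}},\qquad j\ne J .
$$

The denominators are at least one. The upper endpoint is therefore at most $\tau+\epsilon_J^++k^{-1}\sum_j\epsilon_j^-$, and the lower endpoint is at least $\tau-\epsilon_J^--k^{-1}\sum_j\epsilon_j^+$. By Proposition 1, the expected length over $\mathcal D(A,\sigma)$ is at most $2(1+2/\alpha)(AF+\sigma)$.

### 3.7 The Role of the Design and the Loss

*A fixed treated unit.* Suppose that unit $i$ is treated with certainty and that its nearest neighbor is at distance $r$. The convex functions $|x-x_i|$ and $\max(|x-x_i|,r)$ are 1-Lipschitz and agree at all controls. No estimator then has worst-case error below $r/2$ over $\mathcal C(1,0)$. On a regular grid in dimension $d\ge5$ this is of order $N^{-1/d}$, whereas random assignment permits $N^{-2/d}$.

*Non-constant propensities.* Suppose that unit $i$ is treated with probability $p_i$, and that $M\in\mathcal M^{\rm SC}$ satisfies the unbiasedness condition of BISW, $\sum_ip_iM_{ij}=0$ for all $j$. Lemma 1 then holds with $p$-weighted averages, by the same proof. Optimality can fail, however. Take $x=(0,0,1,1)$ and positive propensities with $p_1\ne p_2$. Matching identical units has zero risk over $\mathcal D(1,0)$. By the weighted form of (3.2), unbiased weights with perfect fit would have to be this matching, which forces $p_1=p_2$. All unbiased weights therefore make errors when $y=x$.

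*Squared loss.* No estimator has post-treatment RMSE over $\mathcal C(1,0)$ bounded by a universal multiple of $F$. Put $n\ge2$ units at each of $-1$ and $1$, and one unit at $0$. Use symmetric flows of $1/(n-1)$ between units in the same cluster, and of $1/(2n)$ between the central unit and every other unit. This gives $G\le1/(2n)$, so $F=O(1/N)$. The outcomes $y=|x|$ and $y\equiv1$ differ only at the central unit, so every estimator has RMSE at least $1/(2\sqrt N)$ for one of them.

## 4. AN ILLUSTRATION

The example in Section 3.1 can be repaired by penalizing distant controls. We now give a panel on which no penalty works. When unit $i$ is treated, the estimator of Abadie and L'Hour (2021) uses nonnegative weights $(w_j)_{j\neq i}$ that sum to one and minimize

$$
\Big|x_i-\sum_{j\ne i}w_jx_j\Big|^2+\lambda\sum_{j\ne i}w_j|x_i-x_j|^2 . \tag{4.1}
$$

This is SC when $\lambda=0$, and it approaches nearest-neighbor matching as $\lambda\to\infty$.

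Let $n\ge3$, $\delta=(32n)^{-2}$ and $\ell=\sqrt\delta/8=4n\delta$. The panel has $N=2n+6$ paths in the plane, in two groups:

- a *line*, consisting of $(k,0)$ and $(k+\delta,0)$ for $k=1,\ldots,n$;
- a *ladder*, $\{-\ell,0,\ell\}\times\{1-\delta,1\}$.

Let $y_i$ be the absolute value of the first coordinate of $x_i$, so that $y\in\mathcal C(1,0)$.

**Proposition 3.** *Suppose Assumption 1 holds. On this panel, $R(\hat\tau^{\rm U},\mathcal D(1,0))\le16\delta/\sqrt N$. At the outcome $y$, the penalized estimator has mean absolute error at least $\delta/2$ for every $\lambda\ge0$, and so does nearest-neighbor matching.*

A small penalty interpolates across the ladder. A large penalty matches neighbors along the line and leaves errors that interpolation would remove. The unbiased weights avoid both mistakes and gain a factor of at least $\sqrt N/32$.

## 5. CONCLUSION

The restriction that makes SC unbiased under random assignment also makes it nearly minimax under nonlinear outcome models, on every panel and without tuning. Up to universal constants, its pre-treatment RMSE measures the risk that the geometry of the panel imposes on any estimator. This is a reason to report that statistic along with the fit for the treated unit.

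The results concern one uniformly chosen treated unit and absolute loss. We have not determined the best constant in Proposition 1, or whether the unbiased estimator is also nearly minimax under squared loss.

## APPENDIX: PROOFS

We use repeatedly that a doubly stochastic matrix $W$ satisfies $\|Wv\|_p\le\|v\|_p$ for $p\ge1$, by Jensen's inequality.

### Proof of Lemma 1

Let $g$ attain $s(f)$. Because the rows of $M$ sum to zero,

$$
(Mf)_i=\sum_{j\ne i}|M_{ij}|(f_i-f_j)\le\sum_{j\ne i}|M_{ij}|\langle g_i,x_i-x_j\rangle=\langle g_i,(Mx)_i\rangle .
$$

Because the columns sum to zero, $\sum_i(Mf)_i=0$. Hence $\|Mf\|_1=2\|(Mf)^+\|_1\le2\|g\|_2\|Mx\|_2$.

For (3.2), expand the squares and use $\sum_{j\ne i}|M_{ij}|=\sum_{j\ne i}|M_{ji}|=M_{ii}$. The left side becomes $\frac2N\sum_i\langle x_i,(Mx)_i\rangle$. Since $\sum_i(Mx)_i=0$, we may subtract $\bar x$ from $x_i$ and apply the Cauchy–Schwarz inequality. ∎

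### Proof of Lemma 2

Write $w_{ij}=-L_{ij}$ for $i\ne j$. The feasible set is the polyhedron

$$
w_{ij}\ge0,\qquad\sum_{j\ne i}w_{ij}=\sum_{j\ne i}w_{ji},\qquad\sum_{j\ne i}w_{ij}\ge1. \tag{A.1}
$$

Its image under $L\mapsto Lx$ is a nonempty polyhedron, and so contains a point $v$ of least norm, $\|v\|_2=G$.

Multiply (3.3) by $w_{ij}$ and sum over $i\neq j$. The terms in $f$ cancel by balance, which leaves

$$
\sum_im_i\le\sum_iL_{ii}m_i\le\sum_i\langle g_i,(Lx)_i\rangle .
$$

Taking $Lx=v$ gives $\|m\|_1\le G\|g\|_2$.

If $G=0$, the zero system attains equality. Otherwise put $g=v/G$. Since $v$ is the projection of the origin onto a convex set, $\sum_i\langle g_i,(Lx)_i\rangle\ge NG$ for every feasible $L$, with equality when $Lx=v$. Thus the linear program

$$
\min\sum_{i\ne j}w_{ij}\langle g_i,x_i-x_j\rangle\quad\text{subject to (A.1)}
$$

has value $NG$. Its dual maximizes $\sum_im_i$ over $f\in\mathbb R^N$ and $m\ge0$, subject to $m_i+f_i-f_j\le\langle g_i,x_i-x_j\rangle$ for $i\ne j$. This constraint is (3.3), and strong duality completes the proof. ∎

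### Proof of Lemma 3

*Step 1: a family of balanced matrices.* For $a\in[0,\infty)^N$ let $D=\operatorname{diag}(a)$. The matrix $I+DL$ has nonpositive off-diagonal entries and row sums equal to one, so it is strictly diagonally dominant with positive diagonal. Its determinant is therefore positive, and $B=(I+DL)^{-1}$ is entrywise nonnegative with $B\mathbf 1=\mathbf 1$.

Put $M(a)=LB$. Its row and column sums are zero, and

$$
DM(a)=I-B. \tag{A.2}
$$

When all $a_i>0$, (A.2) shows that the off-diagonal entries of $M(a)$ are nonpositive. By continuity, $M(a)$ is balanced for every $a\ge0$.

*Step 2: the choice of $a$.* Consider

$$
\Psi(a)=\log\det(I+DL)-\sum_ia_i .
$$

The determinant is a polynomial in $a$, so $\Psi(a)\to-\infty$ as $|a|\to\infty$ in the orthant. Let $a$ be a maximizer and let $M=M(a)$. We have $\partial\Psi/\partial a_i=M_{ii}-1$. Hence $M_{ii}\le1$ for every $i$, with equality whenever $a_i>0$.

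*Step 3: equality also holds when $a_i=0$.* Suppose that $M_{ii}<1$. Then $a_i=0$, and $B_{ii}=1$ by (A.2). Therefore

$$
1>M_{ii}=\sum_{j\ne i}|L_{ij}|(1-B_{ji}).
$$

Since $\sum_{j\ne i}|L_{ij}|\ge2$, some $j\ne i$ has $B_{ji}>1/2$. By (A.2), $B_{ji}=a_j|M_{ji}|$. So $a_j>0$ and $M_{jj}=1$.

Let $M'$ be the matrix of Step 1 obtained by setting $a_j$ to zero and keeping the other coordinates. Write

$$
\beta=M'_{jj},\qquad\omega=\max(|M'_{ij}|,|M'_{ji}|).
$$

Because both the rows and the columns of $M'$ sum to zero, $\beta\ge\omega$ and $M'_{ii}\ge\omega$. The Sherman–Morrison formula gives, for all $k$ and $l$,

$$
M_{kl}=M'_{kl}-\frac{a_jM'_{kj}M'_{jl}}{1+a_j\beta}.
$$

In particular,

$$
M_{jj}=\frac{\beta}{1+a_j\beta},\qquad|M_{ji}|\le\frac{\omega}{1+a_j\beta},\qquad M_{ii}\ge\omega-\frac{a_j\omega^2}{1+a_j\beta}.
$$

From $a_j|M_{ji}|>1/2$ we get $2a_j\omega>1+a_j\beta\ge1+a_j\omega$, so that $a_j\omega>1$. But then

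$$
(1+a_j\beta)(M_{ii}-M_{jj})\ \ge\ \omega+a_j\omega\beta-a_j\omega^2-\beta\ =\ (a_j\omega-1)(\beta-\omega)\ \ge\ 0 .
$$

This gives $M_{ii}\ge M_{jj}=1$, a contradiction. Hence $M\in\mathcal M^{\rm U}$.

*Step 4: the norm bound.* By (A.2), $a_i=a_iM_{ii}=1-B_{ii}\le1$. Let $W=I-M$, which is doubly stochastic. The equation $M(I+DL)=L$ can be written as

$$
M=(I-MD)L=\big[(I-D)+WD\big]L .
$$

With $v=Lx$, it follows that

$$
\|Mx\|_2\le\|(I-D)v\|_2+\|Dv\|_2\le\sqrt2\,\|v\|_2 ,
$$

because $(1-a_i)^2+a_i^2\le1$. Applying this to twice the minimizer defining $G$ gives $F\le2\sqrt2\,G$. Finally, $G\le F$ because every matrix in $\mathcal M^{\rm U}$ is feasible for $G$. ∎

### Proof of Proposition 1

Let $M$ attain $F$, and let $y=f-h+e\in\mathcal D(A,\sigma)$. By Lemma 1,

$$
\|My\|_1\le2\big(s(f)+s(h)\big)F+2\|e\|_1\le2AF+2\sigma .
$$

The two middle inequalities of the proposition hold by definition.

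For the lower bound, take the margin system of Lemma 2 with $\|g\|_2\le1$ and $\|m\|_1=G$. For $\theta\in\{0,1\}^N$ set

$$
y_i^\theta=A(f_i+\theta_im_i)+\sigma(2\theta_i-1).
$$

By (3.3) and $m\ge0$,

$$
f_j+\theta_jm_j\ge f_i+\theta_im_i+\langle g_i,x_j-x_i\rangle\qquad\text{for all }i,j,
$$

so $y^\theta\in\mathcal C(A,\sigma)$.

Set all treated potential outcomes to zero, and draw $\theta$ uniformly and independently of $J$. Given $J=i$, the observed data do not depend on $\theta_i$. Given the data, $\tau$ therefore takes each of two values, $Am_i+2\sigma$ apart, with probability one half. Every estimator has conditional mean absolute error at least $Am_i/2+\sigma$. Averaging over $i$ and using Lemma 3,

$$
R^*(\mathcal C(A,\sigma))\ge\frac{AG}{2}+\sigma\ge\frac{AF}{4\sqrt2}+\sigma .\qquad∎
$$

### Proof of Proposition 2

Here $c$ and $C$ denote positive constants that depend only on $d$. The quantities $F$, $G$ and $F^{\rm SC}$ are invariant under isometries, so in the linear model we take the paths to lie in the unit ball of $\mathbb R^d$. In both models $|x_i-x_j|\le2$. Steps 1 and 3 separate points by adding normals or subgradients to them, a device of Dudley (1974) and Minty (1962).

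*Step 1: the upper bound in (i).* Let $r_i\le2$ be the distance from $x_i$ to the convex hull of the other paths, so that $F^{\rm SC}=\|r\|_2$. Consider only units with $r_i>0$. Each has a unit vector $\nu_i$ with $\langle\nu_i,x_i-x_j\rangle\ge r_i$ for all $j\ne i$. The points $z_i=x_i+\nu_i$ satisfy, for $i\neq j$,

$$
|z_i-z_j|^2\ge4\langle\nu_i-\nu_j,x_i-x_j\rangle\ge4(r_i+r_j),\qquad\langle\nu_i,z_j-z_i\rangle\le0 .
$$

Sort the units into $2d$ groups by choosing for each a signed coordinate vector $\xi$ with $\langle\nu_i,\xi\rangle\ge d^{-1/2}$. Within a group write $z_j-z_i=t\xi+w$ with $w\perp\xi$, labeling the pair so that $t\ge0$. The second inequality above gives $t\le\sqrt d\,|w|$, and the first then gives $(1+d)|w|^2\ge4(r_i+r_j)$.

The open balls of radius $\sqrt{2r_i/(1+d)}$ around the projections of the $z_i$ onto $\xi^\perp$ are therefore disjoint. They lie in a ball of radius $C$, so

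$$
\sum_{r_i>0}r_i^{(d-1)/2}\le C .
$$

For $d=1$ this holds because each group has at most one member. If $d\le5$ it follows that $\sum_ir_i^2\le C$. If $d\ge5$, then $\|r\|_2\le\|r\|_{(d-1)/2}\le CN^{-2/(d-1)}$.

*Step 2: reduction to large margins.* By Lemma 3 it suffices to bound $E=NG^2$. Multiplying the optimal system of Lemma 2 by $G$ gives a margin system with

$$
\sum_im_i=E,\qquad\sum_i|g_i|^2\le E .
$$

Let $S=\{i:m_i>0,\ |g_i|^2\le2m_i\}$. Outside $S$ we have $m_i\le|g_i|^2/2$, so $\sum_{i\in S}m_i\ge E/2$. Adding (3.3) for $(i,j)$ and $(j,i)$ gives

$$
m_i+m_j\ \le\ \Delta_{ij}:=\langle g_i-g_j,x_i-x_j\rangle\ \le\ 2(|g_i|+|g_j|),\qquad i\ne j. \tag{A.3}
$$

If $S$ has at most one element, then $E/2\le2\sqrt{2E}$. So $E\le32$, which suffices for every $d$.

Otherwise, distinct $i,j\in S$ satisfy

$$
|g_i|+|g_j|\le2\sqrt{m_i+m_j}, \tag{A.4}
$$

and (A.3) shows that $m_i\le16$ on $S$. Partition $S$ into the levels

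$$
S_k=\{i\in S:\ \mu_k/2<m_i\le\mu_k\},\qquad\mu_k=16\cdot2^{-k},\quad k\ge0 .
$$

*Step 3: the upper bounds for $d\ne4$.* Work in the smooth model. Fix $k$ and let $\gamma=\sqrt{2\mu_k}$. For $i\in S_k$ put $p_i=\Phi'(u_i)^\top g_i$, so that $|p_i|\le|g_i|\le\gamma$. Taylor's theorem gives

$$
\langle g_i,x_i-x_j\rangle\le\langle p_i,u_i-u_j\rangle+\tfrac\gamma2|u_i-u_j|^2 .
$$

With $z_i=u_i+p_i/(2\gamma)$, distinct $i,j\in S_k$ therefore satisfy

$$
\mu_k<\Delta_{ij}\le\langle p_i-p_j,u_i-u_j\rangle+\gamma|u_i-u_j|^2\le\gamma|z_i-z_j|^2 .
$$

The $z_i$ lie in a ball of radius $3/2$ in $\mathbb R^d$ and are at least $(\mu_k/2)^{1/4}$ apart. Hence $S_k$ has at most $C\mu_k^{-d/4}$ elements, and

$$
\frac E2\le\sum_{k\ge0}\min\big(C\mu_k^{1-d/4},\ N\mu_k\big).
$$

For $d<4$ the sum is at most $C$. For $d>4$, splitting it at $\mu_k=N^{-4/d}$ shows that it is at most $CN^{1-4/d}$. Thus $F^{\rm SC}\le F\le C\rho_d(N)$ in the smooth model, and so also in the linear model.

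*Step 4: the upper bound for $d=4$ in the linear model.* We use the following form of Mahler's inequality (see Bourgain and Milman, 1987; Kuperberg, 2008). If $P\subset\mathbb R^d$ is compact and convex with the origin in its interior, and $P^\circ=\{p:\langle p,v\rangle\le1\ \text{for all }v\in P\}$, then $\operatorname{vol}(P)\operatorname{vol}(P^\circ)\ge c$. Arya et al. (2012) use this inequality in a related way to approximate convex bodies.

For $i\in S$ define

$$
P_i=\big\{v\in\mathbb R^4:\ |v|\le1,\ \langle g_l-g_i,v\rangle\le\Delta_{il}/3\ \text{ for all }l\in S\setminus\{i\}\big\},\qquad Q_i=\frac{m_i}{18}P_i^\circ .
$$

By (A.3), (A.4) and $m_i\le16$, the set $P_i$ contains the ball of radius $\sqrt{m_i}/6$ around the origin. So $Q_i$ lies in the ball of radius $\sqrt{m_i}/3$, and $g_i+Q_i$ lies in the ball of radius $2\sqrt{m_i}$.

The sets $x_i+P_i$ are disjoint. Indeed, if $x_i+v=x_j+v'$ with $v\in P_i$ and $v'\in P_j$, then

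$$
\Delta_{ij}=\langle g_j-g_i,v\rangle+\langle g_i-g_j,v'\rangle\le\tfrac23\Delta_{ij},
$$

which is impossible because $\Delta_{ij}>0$.

The sets $g_i+Q_i$ are also disjoint. To see this, let $b_{ij}=f_j-f_i-\langle g_i,x_j-x_i\rangle\ge0$, so that $\Delta_{ij}=b_{ij}+b_{ji}$. For $j,l\in S\setminus\{i\}$,

$$
\langle g_l-g_i,x_j-x_i\rangle=b_{ij}+b_{li}-b_{lj}\le\Delta_{ij}+\Delta_{il}\le\frac{2\Delta_{ij}\Delta_{il}}{m_i}.
$$

The vector $m_i(x_j-x_i)/(6\Delta_{ij})$ has norm at most $1/3$, and by the last display it belongs to $P_i$. Hence $\langle p,x_j-x_i\rangle\le\Delta_{ij}/3$ for all $p\in Q_i$. If $g_i+p=g_j+p'$ with $p\in Q_i$ and $p'\in Q_j$, then $\Delta_{ij}=\langle p-p',x_j-x_i\rangle\le\frac23\Delta_{ij}$, which is again impossible.

Comparing volumes, we obtain

$$
\sum_{i\in S}\operatorname{vol}(P_i)\le C,\qquad\sum_{i\in S_k}\frac{\operatorname{vol}(Q_i)}{m_i^2}\le C\quad\text{for each }k .
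$$

Mahler's inequality gives $m_i^4\le C\operatorname{vol}(P_i)\operatorname{vol}(Q_i)$. Let $S'$ be the union of the levels with $\mu_k\ge1/N$. There are at most $C\log N$ such levels, so

$$
\sum_{i\in S'}m_i\le C\Big(\sum_{i\in S'}\operatorname{vol}(P_i)\Big)^{1/2}\Big(\sum_{i\in S'}\frac{\operatorname{vol}(Q_i)}{m_i^2}\Big)^{1/2}\le C\sqrt{\log N}.
$$

The other margins in $S$ sum to at most one. Thus $E\le C\sqrt{\log N}$, and $F\le CN^{-1/2}(\log N)^{1/4}$.

*Step 5: the polynomial lower bounds.* If one path is a unit vector and the others are zero, then $F\ge F^{\rm SC}\ge N^{-1/2}$. This panel belongs to every model.

Next, choose $u_1,\ldots,u_N$ in the unit ball of $\mathbb R^d$ at mutual distance at least $h=cN^{-1/d}$. For $x_i=u_i$, (3.2) gives $F\ge h^2/2$.

For $x_i=\frac12(u_i,|u_i|^2/2)$ we have

$$
\langle(-u_i,1),x_j-x_i\rangle=\tfrac14|u_i-u_j|^2\ge\tfrac14h^2\qquad\text{for }j\ne i,
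$$

so that $F^{\rm SC}\ge h^2/(4\sqrt2)$. This panel follows both a smooth $d$-factor model and a linear $(d+1)$-factor model. These examples give all the lower bounds except the logarithmic one.

*Step 6: the lower bound for $d=4$.* By Step 5 we may assume $N\ge81$. Let $q$ be the largest integer with $q^381^{q^2}\le N$, and let $K=q^2$. Then $q\ge c\sqrt{\log N}$.

For $k=0,\ldots,K-1$, layer $k$ contains one unit for each pair $(\psi,u)$ with

$$
\psi\in\{-k\log9-j3^{-k}:\ j=0,\ldots,3^k-1\},\qquad u\in\frac{3^{-k}}{q}\{0,\ldots,q3^k-1\}^3 .
$$

Layer $k$ thus has $q^381^k$ units. For each of them set

$$
x=(\psi/K-|u|^2,\ u),\qquad f=e^\psi,\qquad g=Ke^\psi(1,2u),\qquad m=81^{-k}/9 .
$$

Give all remaining units $\psi=-K\log9$ and $u=0$, with $x$ and $f$ defined by the same formulas, and with $g=0$ and $m=0$. All paths have norm at most 6.

We check (3.3). If $i$ is one of the remaining units, it holds because $f_i$ is the smallest value of $f$. If $i$ is in layer $k$, write $t=\psi_j-\psi_i$. Then

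$$
f_j-f_i-\langle g_i,x_j-x_i\rangle=e^{\psi_i}\big(e^t-1-t+K|u_j-u_i|^2\big).
$$

If $t=0$, then $j$ is in the same layer and $K|u_j-u_i|^2\ge9^{-k}$. If $t\ne0$, then $|t|\ge3^{-k}$, because values of $\psi$ outside layer $k$ differ from $\psi_i$ by more than $\log9-1>1$. In that case $e^t-1-t\ge\min(t^2,1)/3\ge9^{-k}/3$. Since $e^{\psi_i}\ge9^{-k}/3$, the display is at least $m_i$ in both cases.

On layer $k$ we have $|g_i|\le4K9^{-k}$. Hence

$$
\sum_im_i=q^5/9,\qquad\sum_i|g_i|^2\le16q^9 .
$$

Lemma 2 gives $\sqrt N\,F\ge\sqrt N\,G\ge\sqrt q/36$. Dividing the paths by 6 puts them in the unit ball and leaves $F\ge cN^{-1/2}(\log N)^{1/4}$. ∎

### Proof of Proposition 3

Every unit has a unique partner at distance $\delta$. Define a symmetric balanced matrix $L$ by placing flow $1$ between partners, and flow $\delta/(1-\delta)$ between $(k+\delta,0)$ and $(k+1,0)$ for $k<n$. Then $L_{ii}\ge1$. The vector $(Lx)_i$ has norm $\delta$ at the two ends of the line and at the six ladder units, and it is zero elsewhere. Hence $G\le\delta\sqrt{8/N}$. Lemma 3 gives $F\le8\delta/\sqrt N$, and Proposition 1 gives the first claim.

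Suppose that $\lambda\le16\delta$, and consider the unit at $(0,1)$, whose outcome is zero. Equal weights on $(\pm\ell,1)$ make (4.1) equal to $\lambda\ell^2\le\delta^2/4$. No path has second coordinate above one, so a weight $w$ on $(0,1-\delta)$ makes (4.1) at least $w^2\delta^2$. Every minimizer therefore has $w\le1/2$. All other controls have outcomes of at least $\ell$, so the absolute error at this unit is at least $\ell/2=2n\delta$.

Suppose instead that $\lambda>16\delta$, and consider a unit $i$ on the line. Every control other than its partner is at distance at least $1/2$. Let $t=\sum_jw_j|x_i-x_j|$, where the sum is over those controls. Their total weight is at most $2t$, so

$$
\Big|x_i-\sum_{j\neq i}w_jx_j\Big|\ge\delta(1-2t)-t\ge\delta-2t .
$$

The first term of (4.1) is thus at least $\delta^2-4\delta t$. For the same controls $|x_i-x_j|^2-\delta^2\ge|x_i-x_j|/4$, so the second term is at least $\lambda(\delta^2+t/4)$. The objective is therefore at least

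$$
(1+\lambda)\delta^2+(\lambda/4-4\delta)\,t,
$$

with equality at $t=0$. The unique minimizer puts all weight on the partner, as nearest-neighbor matching does. Each of the $2n$ line units then has absolute error $\delta$.

In both cases the mean absolute error is at least $2n\delta/N\ge\delta/2$. ∎
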